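# In-Context Operator Learning from Mispaired Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context multi-operator learning identifies an operator from a prompt of input and output functions. We ask whether the learner needs to know which output belongs to which input. Consider random inputs whose Karhunen–Loève coefficients decay like $j^{-\beta}$, and operators that have $s$ derivatives and satisfy a stability estimate $\|G(u)-G(v)\|\gtrsim\|u-v\|^\sigma$. We prove that a DeepOSets network which pools inputs and outputs separately is universal for every compact class of such operators if $s>\sigma(1-\frac1{2\beta})$. Below this threshold there are classes that no method can learn. If one prompt must work for all operators in the class simultaneously, the necessary and sufficient condition becomes $s>\sigma$. Neither result assumes linearity, monotonicity or a finite parameterization.

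## 1 Introduction

Neural operators approximate a single map between function spaces [3, 5]. In-context methods such as ICON [2] treat a whole class of maps, and select one at inference time from examples $(u_i,G(u_i))$. Chiu, Nambiar, Syed, Siegel and Braga-Neto [1] formulated this task for compact sets of operators. They proved that DeepOSets, a Deep Sets encoder [4] followed by a DeepONet, is universal for it.

Their architecture ignores the order of the pairs, but it uses the pairing. In their *mispaired context* ablation, the outputs are permuted while the inputs stay in place, and the trained model becomes much less accurate. The experiment leaves open whether mispairing destroys information, or only hides it from a model trained on paired data.

There is a good reason to expect the former. If the input distribution is symmetric and $G$ is linear, then $G$ and $-G$ have the same output distribution. However, a finite random prompt does not inherit the symmetries of its distribution. We show that its irregularities determine almost all of the pairing, provided the smoothness of the operators outweighs their ill-posedness, and we determine how much smoothness this takes.

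### 1.1 Our Contributions

1. We formulate learning from mispaired prompts (Section 3) and describe a DeepOSets network that cannot see the pairing (Section 4).
2. For an operator chosen independently of the prompt, we prove that the threshold for universality is $s=\sigma(1-\frac1{2\beta})$ (Theorem 5.1).
3. For prompts that must serve the entire class at once, as in [1], we prove that universality holds if and only if $s>\sigma$ (Theorem 5.2).

## 2 Related Work

The role of correct labels in a prompt has been studied empirically for language models [6] and medical images [7].

In statistics, the corresponding problem is shuffled regression. Unnikrishnan, Haghighatshoar and Vetterli [8] showed that $2K$ unordered random linear measurements determine every vector in $\mathbb R^K$, and sharp noise thresholds are given in [9]. Nonparametric results have relied on monotonicity [10, 11]. The closest is due to Slawski and Sen [12], who recover the pairing for gradients of strictly convex functions on $\mathbb R^d$. They also point out the obstruction caused by symmetric designs. Hidden correspondences for general hypothesis classes are studied through Rademacher-type complexities in [13]. We know of no previous result that identifies the regularity needed for nonlinear operators with infinite-dimensional inputs.

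Our proofs use the logarithmic approximation rates characteristic of finitely smooth operators [14, 15]. Lemma A.3(ii) is a higher-order Legendre counterpart of the Hermite estimates of Adcock, Griebel and Maier [14]. The counterexamples use Rosenblatt's transformation [16], a multiscale embedding in the style of Assouad [17], and the idea of adding output coordinates to restore a lower distance bound [18].

## 3 Mathematical Formulation of Learning from Mispaired Prompts

Let $K_1,K_2$ be compact subsets of Euclidean spaces. Let $H$ be a Hilbert space of functions on $K_1$ with an orthonormal basis $e_1,e_2,\dots$ of continuous functions. Fix $\beta>1/2$ with $\sum_j j^{-\beta}\|e_j\|_\infty<\infty$, and write $b=\beta-\frac12$. The inputs form the compact set
$$V=\Big\{u=\sum_{j\ge1}j^{-\beta}\xi_je_j:\ |\xi_j|\le1\Big\}\subset C(K_1).$$
Let $\mu$ be the law of $u$ when the $\xi_j$ are independent and uniform on $[-1,1]$. As in [1], $\mathcal O$ is the space of continuous operators $V\to C(K_2)$ with the supremum norm.

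Regularity of outputs is measured in a Hilbert space $Z$ of functions on $K_2$, such as $L^2$ or a Sobolev space. Unmarked norms are those of $H$ and $Z$. For $s>0$ put $k=\lceil s\rceil$. A map $H\to Z$ has $C^s$ norm at most $L$ if its Fréchet derivatives of orders $0,\dots,k-1$ are bounded by $L$, and the last is $(s-k+1)$-Hölder with constant $L$. Thus $s=1$ means bounded and Lipschitz.

**Definition 3.1 (Regular class).** Let $s>0$ and $\sigma\ge1$. A compact set $\mathcal K\subset C(V;Z\cap C(K_2))$ is *$(s,\sigma)$-regular* if, for some $L$, every $G\in\mathcal K$ extends to $H$ with $C^s$ norm at most $L$ and satisfies
$$\|G(u)-G(v)\|\ge L^{-1}\|u-v\|^\sigma\qquad(u,v\in V).\tag{1}$$

It suffices to check smoothness on a ball $\mathbb B\subset H$ that is centered at zero and contains $2V$, since one can then multiply by a smooth cutoff.

### 3.1 Examples of regular classes

In the first two examples $H=Z=L^2$, the $e_j$ are the Dirichlet sine functions ordered by eigenvalue, and $\beta>1$.

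**Darcy flow with advection.** Let $G(u)=v$ solve $-\nabla\cdot(a\nabla v)+\mathbf c\cdot\nabla v=u$ on $(0,1)^d$, $d\le3$, with zero boundary values. Let $a\ge a_0>0$ and the divergence-free field $\mathbf c$ range over closed Lipschitz balls. These operators are linear and uniformly bounded from $L^2$ to $H^2$. Testing the equation against $\Delta^{-2}u$ gives $\|v\|\ge c\|\Delta^{-1}u\|$. By Lemma A.1(iii), the class is $(s,1+\frac2{db})$-regular for every $s$.

**Nonlinear reaction–diffusion.** Consider $-av''+cv'+\kappa v^3=u$ on $(0,1)$ with zero boundary values, where $(a,c,\kappa)$ lies in a compact subset of $(0,\infty)\times\mathbb R\times[0,\infty)$. The inverse function theorem gives smoothness of every order. Applying the same test to a difference of solutions gives (1) with $\sigma=1+2/b$.

**Bi-Lipschitz operators.** Every compact class of uniformly bi-Lipschitz operators is $(1,1)$-regular, by Kirszbraun's extension theorem.

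### 3.2 Universality for mispaired prompts

For $\mathbf u=(u_1,\dots,u_m)$, the *mispaired prompt* consists of the two multisets $\{u_i\}$ and $\{G(u_i)\}$.

The theorem of [1] applies to every $(\delta,C)$-discretization of $V$. This means that any ball of radius $\delta/2$ contains fewer than $C$ times as many inputs as any ball of radius $\delta$, with centers in $V$. We cannot ask for that here. If $\mathbf u$ is such a discretization, so is $(\mathbf u,-\mathbf u)$, counted with multiplicity, and this prompt confuses every linear $G$ with $-G$.

We therefore draw the $u_i$ independently from $\mu$. This distribution satisfies the same balance condition, in the norm of $H$, at every scale.

**Lemma 3.2.** *For all $u,v\in V$ and $\delta>0$, we have $\mu(B(u,\delta/2))\le\mu(B(v,\delta))$.*

**Definition 3.3 (Learning from mispaired prompts).** A *predictor* is a measurable map from mispaired prompts to operators $\hat G\in\mathcal O$. A family of predictors *learns* $\mathcal K$ if, for each $\varepsilon>0$, it contains one predictor for each length $m$ such that
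$$\sup_{G\in\mathcal K}\ \mathbb P\big(\|\hat G-G\|_{\mathcal O}\ge\varepsilon\big)\to0\qquad(m\to\infty).$$
It *uniformly learns* $\mathcal K$ if these predictors can be chosen so that
$$\mathbb P\Big(\sup_{G\in\mathcal K}\|\hat G-G\|_{\mathcal O}\ge\varepsilon\Big)\to0.$$

The first notion describes experiments, where the operator is drawn independently of the inputs. The second has the uniformity over $\mathcal K$ required in [1].

## 4 The Split DeepOSets Architecture

Let $\mathbf x\subset K_1$ and $\mathbf y\subset K_2$ be finite grids. A *split DeepOSets network* has the form
$$\hat G(u_q)(y)=\Psi(y)\cdot\rho\Big(u_q(\mathbf x),\ \frac1m\sum_{i=1}^m\Phi_1\big(u_i(\mathbf x)\big),\ \frac1m\sum_{i=1}^m\Phi_2\big(G(u_i)(\mathbf y)\big)\Big),$$
where $\Phi_1,\Phi_2,\rho,\Psi$ are continuous maps between Euclidean spaces. This is the architecture of [1] with encoder $\Phi=(\Phi_1,\Phi_2)$, and mispairing leaves its output unchanged. As in [1], all four maps can be approximated by multilayer perceptrons, since their arguments stay in compact sets.

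## 5 Universality of Split DeepOSets

**Theorem 5.1 (Threshold for universality).** *Let $s>0$ and $\sigma\ge1$.*

*(a) If $s>\sigma(1-\frac1{2\beta})$, split DeepOSets networks learn every $(s,\sigma)$-regular class.*

*(b) If $s<\sigma(1-\frac1{2\beta})$, there are an $(s,\sigma)$-regular class $\mathcal K$ and $\varepsilon_0>0$ such that every sequence of predictors satisfies*
$$\sup_{G\in\mathcal K}\mathbb P\big(\|\hat G-G\|_{\mathcal O}\ge\varepsilon_0\big)\ge\tfrac12-o(1).$$

**Theorem 5.2 (Threshold for uniform universality).** *Let $s>0$ and $\sigma\ge1$.*

*(a) If $s>\sigma$, split DeepOSets networks uniformly learn every $(s,\sigma)$-regular class.*

*(b) If $s\le\sigma$, there are an $(s,\sigma)$-regular class and $\varepsilon_0>0$ such that, with probability tending to one, two of its operators at distance at least $2\varepsilon_0$ produce the same mispaired prompt. No family of predictors uniformly learns this class.*

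**Remark 5.3.** Both PDE classes of Section 3.1 are uniformly learnable. Bi-Lipschitz classes lie between the two thresholds: all are learnable, but some are not uniformly learnable. With paired prompts, every compact class is uniformly learnable, for instance by a smoothed nearest-neighbor rule. The negative results are therefore caused by mispairing alone.

**Remark 5.4.** The network must depend on $m$. For linear $G$, the pooled vectors of $G$ and $-G$ under a fixed encoder have the same limit as $m\to\infty$.

*Proof.* The complete arguments are in Appendices A and B. We outline them here.

A sample of size $m$ resolves about $\log m$ coordinates of $V$. The resulting cells have side length about $(\log m)^{-\beta}$ and diameter about $(\log m)^{-b}$. Distinct inputs are separated by a multiple of this diameter, so (1) separates their outputs by about $(\log m)^{-\sigma b}$.

Suppose that operators can be approximated more accurately than this using far fewer than $m$ basis functions. Each wrongly paired example is then an unlikely coincidence, and a union bound rules out more than $o(m)$ of them. Compactness turns this identifiability into a network.

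The available accuracy is $(\log m)^{-sb}$ at all inputs, but nearly $(\log m)^{-s\beta}$ at typical inputs. These two rates give the two thresholds.

For Theorem 5.2(b), we perturb the negative of a linear operator near the sample points until the two output multisets agree. For Theorem 5.1(b), the operator must be chosen before the sample. We hide its fine structure by random rotations and randomize the coarse histogram of its outputs. $\square$

## 6 Discussion and Limitations

We have not settled the case of equality in Theorem 5.1. The negative results exhibit particular classes, so other classes below the thresholds may still be learnable. The proofs use bounded coefficients with polynomial decay, whereas the experiments in [1] use Gaussian inputs. Condition (1) excludes exponentially smoothing maps, such as the final-time heat operator, and we make no claim about the Burgers benchmark. Finally, these are existence results: they give no guarantee for short prompts or for training.

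## 7 Conclusion

For sufficiently smooth and stable operators, the pairing in a long random prompt is redundant, and DeepOSets remains universal without it. The required smoothness is determined by the stability exponent, the decay of the input distribution, and whether the operator may depend on the prompt.

## References

1. S.-T. Chiu, A. Nambiar, A. Syed, J. W. Siegel, U. Braga-Neto. In-context multi-operator learning with DeepOSets. arXiv:2512.16074.
2. L. Yang, S. Liu, T. Meng, S. Osher. In-context operator learning with data prompts for differential equation problems. *PNAS*, 2023.
3. T. Chen, H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Trans. Neural Networks*, 1995.
4. M. Zaheer et al. Deep sets. *NeurIPS*, 2017.
5. L. Lu et al. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Machine Intelligence*, 2021.
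6. S. Min et al. Rethinking the role of demonstrations: What makes in-context learning work? *EMNLP*, 2022.
7. C. Wan, C. Li, Q. Zhao. When to unpair: Regulating pairing dependence in medical visual in-context learning. arXiv:2610.10335.
8. J. Unnikrishnan, S. Haghighatshoar, M. Vetterli. Unlabeled sensing with random linear measurements. arXiv:1512.00115.
9. L. Lufkin, Y. Wu, J. Xu. Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693.
10. P. Rigollet, J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference*, 2019.
11. C. Durot, D. Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.
12. M. Slawski, B. Sen. Permuted and unlinked monotone regression in $\mathbb R^d$. arXiv:2201.03528.
13. A. Chen, C. Gentile, H. Kaplan, T. Koren. Supervised learning with hidden correspondences. arXiv:2612.02241.
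14. B. Adcock, M. Griebel, G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
15. N. Kovachki, S. Lanthaler, H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992.
16. M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.
17. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
18. S. Mahabadi, K. Makarychev, Y. Makarychev, I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. *STOC*, 2018.

## Appendix A: Proofs of Lemma 3.2 and Theorems 5.1(a) and 5.2(a)

*Proof of Lemma 3.2.* For uniform $\xi$ and $a,a'\in[-1,1]$,
$$\mathbb P(2|\xi-a|\le x)\le\min(x/2,1)\le\mathbb P(|\xi-a'|\le x).$$
Thus $2|\xi-a|$ stochastically dominates $|\xi-a'|$. Apply this to each independent coordinate and sum the weighted squares. $\square$

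From now on $m$ is large, and constants $c,C>0$ do not depend on $m$ or on the operator. Let $P_l$ project onto the first $l$ coordinates, so that $\|u-P_lu\|\le Cl^{-b}$ on $V$. Put
$$\delta=(\log m)^{-b},\qquad t=(\sigma-1)b,\qquad Ae_j=j^{-t}e_j.$$

**Lemma A.1.**

*(i) For some $c_0>0$, every Borel subset of $V$ of diameter at most $2c_0\delta$ has measure at most $m^{-4}$.*

*(ii) $V$ has a partition into at most $m^{1/10}$ cells $Q$ of equal measure, with $\operatorname{diam}Q\le C\delta$ and $\operatorname{diam}AQ\le C\delta^\sigma$. The cells can be listed so that consecutive ones have intersecting closures.*

*(iii) $\|Aw\|\ge c\|w\|^\sigma$ for all $w\in6V$.*

*Proof.* (i) Take $l=\lceil4\log m\rceil$. The density of $P_lu$ is at most $l^{\beta l}$, and a ball of radius $r$ in $\mathbb R^l$ has volume at most $(Cr/\sqrt l)^l$. The measure is thus at most $(2Cc_0\delta l^b)^l$, which is at most $e^{-l}$ for small $c_0$.

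(ii) Put $a=\beta+t$ and $l=\lfloor c\log m\rfloor$. For $j\le l$, cut the range of $\xi_j$ into $\lceil(l/j)^a\rceil$ equal intervals. For small $c$ there are at most $(2e^a)^l\le m^{1/10}$ cells. The first $l$ sides of $Q$ and $AQ$ have lengths at most $2l^{-\beta}$ and $2l^{-a}$ respectively. Since $a-\frac12=\sigma b$, the diameter bounds follow. List the cells along a Hamiltonian path of the rectangular grid.

(iii) For every $l$ we have $\|w\|\le l^t\|Aw\|+Cl^{-b}$. For $w\ne0$, take the least $l$ for which the last term is at most $\|w\|/2$. Then $l\le C\|w\|^{-1/b}$, which gives the claim. $\square$

We next show that a low-dimensional approximation forces most of the pairing. Put $\eta=(c_0\delta)^\sigma/(8L)$.

**Lemma A.2.** *Let $\phi_1,\dots,\phi_p:V\to[-m,m]$ be Borel functions with $p\le m^{1/4}$. Suppose each $G\in\mathcal K$ is assigned an approximation $\bar G=\sum_a\phi_az_a(G)$, with $z_a(G)\in Z$ and $\|z_a(G)\|\le m$, such that*
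$$\operatorname{Bad}(G)=\{u:\|G(u)-\bar G(u)\|>\eta\}$$
*has measure at most $\epsilon$. Let $n_G$ be the number of inputs in $\operatorname{Bad}(G)$.*

*On an event of probability $1-o(1)$, the following holds for all $G,G'\in\mathcal K$ and all permutations $\pi$. If $G(u_i)=G'(u_{\pi(i)})$ for every $i$, then $\pi$ moves at most $n_G+n_{G'}+\epsilon m+5m^{4/5}$ indices.*

*Proof.* For each pair $(G,G')$, map the span of its $2p$ coefficients linearly and isometrically into $\mathbb R^{2p}$. This represents the pair by a point of $[-m,m]^{4p^2}$. Divide that cube into cubes of side $m^{-3}$, and choose one representative pair $(G_0,G_0')$ from each occupied cube. There are at most $\exp(C\sqrt m\log m)$ representatives. Replacing a pair by its representative changes $\|\bar G(u)-\bar G'(v)\|$ by at most $(2p)^{3/2}m^{-2}\le\eta$.

Fix a representative. Call $(i,i')$ a *coincidence* if
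$$i\ne i',\qquad u_{i'}\notin\operatorname{Bad}(G_0'),\qquad\|\bar G_0(u_i)-\bar G_0'(u_{i'})\|\le3\eta.$$
Given $u_i$, this confines $G_0'(u_{i'})$ to a ball of radius $4\eta$. By (1), it confines $u_{i'}$ to a set of diameter at most $c_0\delta$, so it has probability at most $m^{-4}$.

Let $\ell=\lceil m^{4/5}\rceil$. By independence, the probability that there are $\ell$ coincidences with disjoint indices is at most $(m^2m^{-4})^\ell$. By Hoeffding's inequality, $n_{G_0'}>\epsilon m+m^{4/5}$ has probability at most $\exp(-2m^{3/5})$. With probability $1-o(1)$, neither happens for any representative.

Now take $G,G',\pi$ as in the statement. A moved index $i$ gives a coincidence $(i,\pi(i))$ unless $u_i\in\operatorname{Bad}(G)$ or $u_{\pi(i)}\in\operatorname{Bad}(G')\cup\operatorname{Bad}(G_0')$. Each pair $(i,\pi(i))$ shares an index with at most two others. Hence there are fewer than $3\ell$ such coincidences, and the bound follows. $\square$

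**Lemma A.3.** *Let $\mathcal K$ be $(s,\sigma)$-regular.*

*(i) If $s>\sigma$, the hypotheses of Lemma A.2 hold with every $\operatorname{Bad}(G)$ empty.*

*(ii) If $s\beta>\sigma b$, they hold with $\epsilon=\epsilon_m\to0$ and with $\bar G(u)$ jointly continuous in $(G,u)$.*

*Proof.* For $0<r<1/2$ put $J(r)=\lceil r^{-\max(s,1)/b}\rceil$. Changing the coordinates of $u\in V$ beyond $J(r)$, while staying in $V$, changes $G(u)$ by at most $Cr^s$.

(i) Choose a point $c_Q$ in each cell of Lemma A.1. On $Q$, let $\bar G(u)$ be the Taylor polynomial of degree $k-1$ at $c_Q$, evaluated at the increment $P_{J(\delta)}(u-c_Q)$. The error is at most $C\delta^s\le\eta$. The basis consists of cell indicators times monomials. It has at most $m^{1/10}(J(\delta)+1)^{k-1}\le m^{1/4}$ elements, and these and their coefficients are bounded by a constant.

(ii) Choose $\beta'<\beta$ with $s\beta'>\sigma b$. Put
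$$r=(\log m)^{-\beta'},\qquad J=J(r),\qquad E=\big(r\sqrt{\log(1/r)}\big)^s,$$
so that $E=o(\eta)$. Let $g\in\mathbb R^J$ have independent centered Gaussian coordinates with variances $r^2/j$. Then $\mathbb E\|g\|^{2s}\le CE^2$. Define
$$F(u)=\sum_{a=1}^k(-1)^{a+1}\binom ka\,\mathbb E\,G(P_Ju+ag).$$
A difference of order $k$ annihilates the Taylor polynomial of degree $k-1$, so $\|F-G\|\le CE$ on $V$.

For $|\alpha|=k$, Gaussian integration by parts identifies
$$\frac{1}{\sqrt{\alpha!}}\prod_j\Big(\frac{ar}{\sqrt j}\Big)^{\alpha_j}\,\partial^\alpha_u\,\mathbb E\,G(P_Ju+ag)$$
with a normalized Hermite coefficient of $G(P_Ju+ag)$. Subtracting the Taylor polynomial does not change this coefficient. Apply Bessel's inequality and pass to the variables $\xi_j$. This gives
$$\sum_{|\alpha|=k}\frac{w^\alpha}{\alpha!}\|\partial_\xi^\alpha F\|^2\le CE^2,\qquad w_j=r^2j^{2\beta-1}.$$

Expand $F=\sum_\nu F_\nu L_\nu(\xi)$ in orthonormal tensor Legendre polynomials. Orthogonality of the associated Legendre functions gives
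$$\int\prod_j(1-\xi_j^2)^{\alpha_j}\|\partial_\xi^\alpha F\|^2d\mu=\sum_{\nu\ge\alpha}\frac{(\nu+\alpha)!}{(\nu-\alpha)!}\|F_\nu\|^2\ge\alpha!\sum_\nu\binom\nu\alpha\|F_\nu\|^2.$$
Consequently
$$\sum_\nu S_\nu\|F_\nu\|^2\le CE^2,\qquad S_\nu=\sum_{|\alpha|=k}\binom\nu\alpha w^\alpha.\tag{2}$$

Here $S_\nu$ is the $k$th elementary symmetric polynomial of the list containing $\nu_j$ copies of each $w_j$. Let $I$ consist of those $\nu\in\mathbb N_0^J$ for which this list has sum at most $1$ after its $k-1$ largest entries are deleted. For $\nu\notin I$, choosing $k$ distinct entries in succession shows that $k!\,S_\nu\ge1$.

Let $\bar G$ be the orthogonal projection of $G$ onto the polynomials indexed by $I$. By (2), $\|G-\bar G\|_{L^2(\mu;Z)}\le CE$. Chebyshev's inequality then gives $\epsilon_m=CE^2/\eta^2\to0$.

It remains to count $I$. Since $\sum_{j\le l}w_j\ge cr^2l^{2\beta}$, each $\nu\in I$ has at most $Cr^{-1/\beta}$ nonzero entries, each at most $r^{-2}+k$. Both $|I|$ and $\|L_\nu\|_\infty=\prod_j\sqrt{2\nu_j+1}$ are therefore at most
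$$\exp\big(Cr^{-1/\beta}\log(1/r)\big)=m^{o(1)}.$$
The coefficients of $\bar G$ have norm at most $L$ and depend continuously on $G$. $\square$

The last lemma converts identifiability into a network.

**Lemma A.4.** *Let $\Omega\subset V^m\times\mathcal K$ be compact. Suppose that $\|G-G'\|_{\mathcal O}<\varepsilon$ whenever $(\mathbf u,G),(\mathbf u',G')\in\Omega$ give the same mispaired prompt. Then some split DeepOSets network has error less than $2\varepsilon$ throughout $\Omega$.*

*Proof.* Two different multisets of $m$ continuous functions are separated by the mean of a continuous function of finitely many point values. Indeed, choose a grid that distinguishes all the functions involved, and place a bump at a vector whose multiplicities differ.

The pairs in $\Omega^2$ with $\|G-G'\|_{\mathcal O}\ge\varepsilon$ form a compact set. Finitely many such input and output features therefore separate all of them. Their pooled vector $h$ separates them by at least some $r>0$.

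Cover $h(\Omega)$ by finitely many open balls of radius $r$ centered at points $h(\mathbf u_a,G_a)$, and take a subordinate partition of unity $\chi_a$. Then
$$\Big\|G-\sum_a\chi_a(h(\mathbf u,G))\,G_a\Big\|_{\mathcal O}<\varepsilon\quad\text{on }\Omega.$$
By the Stone–Weierstrass theorem on $V\times K_2$, each $G_a(u)(y)$ is uniformly within $\varepsilon$ of a finite sum $\sum_l\rho_{al}(u(\mathbf x))\Psi_{al}(y)$. Merge the input grids, and use the branch outputs $\chi_a(h)\rho_{al}$ with the trunk outputs $\Psi_{al}$. $\square$

*Proof of Theorems 5.1(a) and 5.2(a).* Fix $\varepsilon>0$. By equicontinuity, $V$ has a finite cover by nonempty open sets on which every $G\in\mathcal K$ varies by at most $\varepsilon/3$ in $C(K_2)$. Since $\mu$ has full support, with probability $1-o(1)$ each of these sets contains at least $c_\varepsilon m$ inputs.

Intersect this event with that of Lemma A.2. By inner regularity, the intersection contains a compact set $\mathcal E\subset V^m$ of probability $1-o(1)$. Define
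$$\Omega=\{(\mathbf u,G)\in\mathcal E\times\mathcal K:\ n_G\le\sqrt{\epsilon_m}\,m\}.$$
If $s>\sigma$, take $\epsilon_m=0$, so that $\Omega=\mathcal E\times\mathcal K$. If $s\beta>\sigma b$, the continuity in Lemma A.3(ii) makes $\Omega$ compact. Markov's inequality then gives $\inf_G\mathbb P((\mathbf u,G)\in\Omega)\to1$.

Suppose two elements of $\Omega$ give the same mispaired prompt. By Lemma A.2, their operators agree at all but $o(m)$ inputs. They therefore agree somewhere in each set of the cover, and are at distance less than $\varepsilon$. Lemma A.4 completes the proof. $\square$

## Appendix B: Proofs of Theorems 5.2(b) and 5.1(b)

Take $K_2=[0,1]$ and $Z=H^1(0,1)$. Identify $Z$ isometrically with $H\oplus\ell^2$, and put
$$G_\pm(u)=(\pm Au,0),\qquad\varepsilon_0=\tfrac13\|G_+-G_-\|_{\mathcal O}.$$
In each proof we construct compact sets $\mathcal K_m\subset C(V;Z)$ that satisfy Definition 3.1 with a common $L$ and approach $\{G_+,G_-\}$ uniformly. The required compact class is $\{G_+,G_-\}\cup\bigcup_m\mathcal K_m$.

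We use the following elementary interpolation fact on $\mathbb B$. If $0<r\le1$ and $\|D^aF\|\le Mr^{-a}$ for $0\le a\le k$, then $\|F\|_{C^s}\le CMr^{-s}$.

### B.1 Proof of Theorem 5.2(b)

It suffices to treat $s=\sigma$.

**Matching the sample to its negative.** Sort both $(u_i)$ and $(-u_i)$ along the list of the $N\le m^{1/10}$ cells in Lemma A.1. With probability $1-o(1)$, every cumulative cell count of either sample is within $m^{3/5}=o(m/N)$ of its mean. Points of equal rank then lie in the same or consecutive cells. Together with Lemma A.1(i), this shows that with probability $1-o(1)$ there is a permutation $\pi$ satisfying
$$\|A(u_{\pi(i)}+u_i)\|\le C\delta^\sigma,\qquad\|u_i-u_{i'}\|\ge5r\quad(i\ne i'),\tag{3}$$
where $r=c_0\delta/5$.

**The perturbed operator.** Let $\chi_i$ be a rescaled smooth radial bump that equals $1$ on $B(u_i,r)$ and vanishes outside $B(u_i,2r)$. Using bumps of half this radius, construct $\psi$ that vanishes at every $u_i$ and equals $1$ outside $\bigcup_iB(u_i,r)$.

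The Gaussian feature map $\Gamma(x)=e^{-\|x\|^2/2}\bigoplus_{a\ge0}x^{\otimes a}/\sqrt{a!}$ takes values in a copy of $\ell^2$. It has bounded derivatives of every order and satisfies $\langle\Gamma(x),\Gamma(x')\rangle=e^{-\|x-x'\|^2/2}$. Define
$$G'(u)=\Big(-Au+\sum_i\chi_i(u)A(u_{\pi(i)}+u_i),\ \ \delta^\sigma\psi(u)\Gamma(u/\delta)\Big).$$
Then $G'(u_i)=G_+(u_{\pi(i)})$, so $G'$ and $G_+$ give the same mispaired prompt. The bumps are disjoint, so $\|D^a(G'-G_-)\|\le C_a\delta^{\sigma-a}$. Thus $G'$ has bounded $C^\sigma$ norm and tends uniformly to $G_-$.

**Stability.** Let $u,v\in V$ and $\Delta=\|u-v\|$. If $\Delta\ge K\delta$ for a large constant $K$, then (1) follows from Lemma A.1(iii) and $\|G'-G_-\|\le C\delta^\sigma$. Suppose that $\Delta<K\delta$.

If $\psi(u)=1$ or $\psi(v)=1$, we use the distance from one unit feature vector to the line spanned by the other. The second components differ by at least
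$$\delta^\sigma\sqrt{1-e^{-\Delta^2/\delta^2}}\ge c\delta^{\sigma-1}\Delta\ge c'\Delta^\sigma.$$

Otherwise $u\in B(u_i,r)$ and $v\in B(u_{i'},r)$ for some $i,i'$. The first components differ by $Aw$, where
$$w=(u_{\pi(i)}-u_{\pi(i')})-(u-u_i)+(v-u_{i'})\in6V.$$
If $i=i'$ then $\|w\|=\Delta$, and otherwise $\|w\|\ge3r\ge c\Delta$. Lemma A.1(iii) again gives (1).

Finally, the pairs $(\mathbf u,\pi)$ satisfying (3) form a compact set, and $G'$ depends continuously on them. Let $\mathcal K_m$ be the resulting set of operators. $\square$

### B.2 Proof of Theorem 5.1(b)

Assume $s\beta<\sigma b$. For each sign $\varsigma$ we construct a random operator near $G_\varsigma$, independent of the inputs, such that the law of the mispaired prompt barely depends on $\varsigma$. Put
$$J=\lceil2\log_2m\rceil,\quad n=\lceil J^{s\beta/(\sigma b)}\rceil,\quad\tau=e^{-(\log J)^2},\quad R=\lceil e^{(\log J)^3}\rceil.$$
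Call a quantity *negligible* if it is $O(J^{-a})$ for every $a$. Both $\tau$ and $\tau^{-k-1}/R$ are negligible. Since $s\beta<\sigma b$, we also have $(CR)^n=m^{o(1)}$.

**Step 1: orthogonal features.** Fix a smooth $\gamma$ supported in $(-1,1)$ with $\sum_{a\in\mathbb Z}\gamma(x-a)^2=1$. Put $g(x)=(\gamma(x-a))_{a\in\mathbb Z}$ and
$$\Gamma_l(u)=\bigotimes_{j\le l}g\big(8l^\beta\langle u,e_j\rangle\big).$$
On $\mathbb B$, these are unit vectors in a finite-dimensional space $E_l$. We have $\Gamma_l(u)\perp\Gamma_l(v)$ whenever $|\langle u-v,e_j\rangle|\ge l^{-\beta}/4$ for some $j\le l$. This has two consequences.

- If $u,v\in V$ and $\|u-v\|>C_1l^{-b}$, then $\Gamma_l(u)\perp\Gamma_l(v)$.
- With probability at least $1-m^24^{-J}\ge1-m^{-2}$, the vectors $\Gamma_l(u_1),\dots,\Gamma_l(u_m)$ are orthonormal for every $l\ge J$. We then call the sample *separated*.

We also have
$$\|D^a\Gamma_l\|\le C_al^{a\beta},\tag{4}$$
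with $C_a$ independent of $l$. To prove this, take $x,h\in\mathbb R^l$ with $\|h\|=1$. The squared norm of $\partial_z^a\bigotimes_jg(x_j+zh_j)$ at zero equals $\partial_z^a\partial_{z'}^ae^{f}(0,0)$, where
$$f(z,z')=\sum_j\log\langle g(x_j+zh_j),g(x_j+z'h_j)\rangle.$$
Since $\|g\|\equiv1$, both $f$ and its gradient vanish at the origin. Its derivatives of order $p\ge2$ there are at most $C_p\sum_j|h_j|^p\le C_p$. Scaling and polarization give (4).

**Step 2: stability at small distances.** Let $O_a$ be independent Haar-distributed orthogonal maps of $E_{2^aJ}$, and define
$$\Theta(u)=\bigoplus_{a\ge0}(2^an)^{-\sigma b}\,O_a\Gamma_{2^aJ}(u)\in\ell^2.$$
Then $\|\Theta(u)\|\le Cn^{-\sigma b}$. By (4) and the choice of $n$,
$$\|\Theta\|_{C^s}\le C\sum_a(2^an)^{-\sigma b}(2^aJ)^{s\beta}\le C.$$
For distinct $u,v\in V$, take the least $a$ with $\|u-v\|>C_1(2^an)^{-b}$. Since $n\le J$, the $a$th components of $\Theta(u)$ and $\Theta(v)$ are orthogonal. Hence
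$$\|\Theta(u)-\Theta(v)\|\ge c\min(\|u-v\|,n^{-b})^\sigma.\tag{5}$$
For a separated sample, each component is a scaled uniformly random orthonormal frame. The law of $(\Theta(u_i))_{i\le m}$ is therefore exchangeable and does not depend on the sample.

**Step 3: a random channel for the first $n$ coordinates.** Let $B$ be the cardinal B-spline of order $k+2$. It is nonnegative, has $k$ continuous derivatives, and its integer translates sum to one. For $\ell\in\mathbb Z^n$ put $B_\ell(x)=\prod_jB(Rx_j-\ell_j)$.

The labels $\ell$ for which $B_\ell$ does not vanish identically on $[-1,1]^n$ form a box with $N=m^{o(1)}$ elements. Each such $B_\ell$ has mean at least $(c/R)^n=m^{-o(1)}$ on that cube. List these labels as $\ell^1,\dots,\ell^N$, with consecutive labels adjacent.

Let $\Lambda(w)=(1+e^{-w})^{-1}$ be the logistic distribution function and $\lambda=\Lambda'$. Given $\theta\in[0,1]^{N-1}$, transform $x\in\mathbb R^n$ as follows.

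1. Draw a label $\ell$ with probability $B_\ell(x)$, and mark it with probability $m^{-1/4}$.
2. If it is marked and equals $\ell^a$ with $a<N$, replace it by $\ell^{a+1}$ with probability $\theta_a$.
3. Output $y=\ell/R+\tau w$, where $w$ has independent logistic coordinates.

Draw one uniform $\theta$. Apply the channel independently to $x_i=\varsigma(\xi_1(u_i),\dots,\xi_n(u_i))$ for each $i$. We claim that the laws of $(\mathbf u,\{y_i\})$ for the two signs have total variation distance $o(1)$.

Let $T_a$ count the initial labels among $\ell^1,\dots,\ell^a$, and let $M_a$ count the marked initial labels equal to $\ell^a$. Their means do not depend on $\varsigma$, and $\mathbb EM_a\ge m^{3/4-o(1)}$. With probability $1-o(1)$, all these counts are within $m^{3/5}$ of their means.

Condition on $\mathbf u$, the initial labels and the marks. A binomial variable with a uniformly distributed success probability is uniform on its range. The final cumulative counts, for $a<N$, are therefore independent and uniform on the integer intervals $[T_a-M_a,T_a]$. Replacing the endpoints by their means changes the joint law by at most
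$$N\,m^{3/5}\,m^{-3/4+o(1)}=o(1)$$
in total variation. The resulting law depends on neither $\mathbf u$ nor $\varsigma$. Given the final counts, the multiset $\{y_i\}$ is generated by a fixed rule. This proves the claim.

**Step 4: a smooth realization of the channel.** Write the density of $(y-x)/\tau$ as $q(x,w)\prod_j\lambda(w_j)$. We first show that $q-1$ and its partial derivatives up to order $k$ are negligible, uniformly in $x,w,\theta$.

For $\theta=0$, the function $q$ is a product of $n$ factors of the form
$$\frac1{\lambda(w)}\sum_{\ell\in\mathbb Z}B(Rx-\ell)f_y(\ell/R),\qquad f_y(x')=\lambda\Big(\frac{y-x'}\tau\Big),\quad y=x+\tau w.$$
By the B-spline differentiation formula, the $a$th derivative of $\sum_\ell B(Rx-\ell)f(\ell/R)$ is a convex combination of $a$th difference quotients of $f$ near $x$. It thus differs from $f^{(a)}(x)$ by at most $CR^{-1}\sup_{|x'-x|\le C/R}|f^{(a+1)}(x')|$.

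Apply this to $f_y$ and its derivatives in $y$. All derivatives of positive order of $\log\lambda$ are bounded, so each factor is $1+O(\tau^{-k-1}/R)$, together with its derivatives up to order $k$. The relabeling adds at most $C^n$ nonzero terms at each point, each with derivatives bounded by $m^{-1/4}C^n(R/\tau)^k$. Both contributions are negligible.

Let $q_j$ be $q$ averaged over logistic $w_{j+1},\dots,w_n$. Rosenblatt's transformation
$$U_j(x,w)=\log\frac{\int_{-\infty}^{w_j}q_j(x,w_{<j},z)\lambda(z)\,dz}{\int_{w_j}^\infty q_j(x,w_{<j},z)\lambda(z)\,dz}$$
maps the density $q\prod_j\lambda(w_j)$ to $\prod_j\lambda(w_j)$. We can write $U_j=w_j+\log(Q_-/Q_+)$, where $Q_\mp$ are the averages of $q_j(x,w_{<j},w_j+z)$ against the probability densities
$$\frac{\lambda(w_j+z)}{\Lambda(w_j)}\mathbf 1_{z<0}\qquad\text{and}\qquad\frac{\lambda(w_j+z)}{1-\Lambda(w_j)}\mathbf 1_{z>0}.$$
The $w_j$-derivatives of these densities are bounded by constant multiples of the densities themselves. So $U(x,w)-w$ and its derivatives up to order $k$ are negligible.

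It follows that $U(x,\cdot)$ has a global inverse $S_\theta(x,\cdot)$. By the inverse function theorem, $S_\theta(x,w)-w$ and its derivatives up to order $k$ are bounded by one. For logistic $w$, the vector $x+\tau S_\theta(x,w)$ has exactly the law of the channel output.

**Step 5: the random operator.** Let $W:E_J\to\mathbb R^n$ be a standard Gaussian matrix, independent of $\theta$ and the $O_a$. Let $\kappa$ be the increasing map that carries the standard normal law to the logistic law. By the Mills ratio bound, $\kappa$ and all its derivatives grow at most polynomially. Apply it coordinatewise to define $w(u)=\kappa(W\Gamma_J(u))$. For a separated sample, the $w(u_i)$ are independent logistic vectors. Set
$$x(u)=\varsigma\big(j^\beta\langle u,e_j\rangle\big)_{j\le n},\qquad y(u)=x(u)+\tau S_\theta\big(x(u),w(u)\big),$$
$$G(u)=\Big(\sum_{j\le n}j^{-\beta-t}y_j(u)e_j,\ \ \Theta(u)\Big).$$
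By Steps 2–4, the laws of the mispaired prompt for the two signs have total variation distance $o(1)$.

We now check regularity. For $a\le k$, consider the Gaussian process $\langle z,WD^a\Gamma_J(u)[h,\dots,h]\rangle$, where $u\in P_J\mathbb B$ and $h,z$ are unit vectors. Its index set is a bounded subset of $\mathbb R^{2J+n}$. By (4), its standard deviation is at most $J^C$, and its canonical metric is at most $J^C$ times the Euclidean metric. Dudley's entropy bound shows that its expected supremum is at most a power of $J$.

With probability $1-o(1)$, therefore, $w$ and its derivatives up to order $k$ are bounded on $\mathbb B$ by a fixed power of $J$. Condition $W$ on a compact set of probability $1-o(1)$ on which these bounds hold. This changes the law of the prompt by $o(1)$.

Since $\tau$ is negligible, so are $y-x$ and its derivatives up to order $k$. The first component of $G$ is thus a negligible perturbation of $\varsigma AP_n$. Consequently
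$$\|G\|_{C^s}\le C,\qquad\sup_V\|G-G_\varsigma\|\le Cn^{-\sigma b}.$$
For $\|u-v\|\ge Kn^{-b}$ with $K$ a large constant, this estimate and Lemma A.1(iii) give (1). For smaller distances, (1) follows from (5).

The parameters $(\varsigma,\theta,W,(O_a)_a)$ range over a compact space, and $G\in C(V;Z)$ depends continuously on them. Let $\mathcal K_m$ be the set of resulting operators.

For large $m$, a prediction within $\varepsilon_0$ of $G$ is closer to $G_\varsigma$ than to $G_{-\varsigma}$, and so reveals the sign. By the total variation bound, a uniformly chosen sign can be recovered with probability at most $\frac12+o(1)$. Every predictor therefore has error at least $\varepsilon_0$ with probability at least $\frac12-o(1)$ for some $G\in\mathcal K_m$. $\square$
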